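# Identifiability Properties of the Focal-Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Tuning the focal-loss produces one optimal loss value for each focus parameter $\gamma$. We ask what this curve of values reveals about the classification problem. The most it could reveal is the law of the sorted posterior probabilities. We prove that it determines this law, and hence the Bayes error and every optimal top-$k$ error, in two settings: any finite number of classes with finitely many feature values, and two classes with arbitrary features. Any infinite set of focus parameters suffices. For $N$ classes and $M$ feature values, $2MN-1$ generic parameters suffice and $MN-1$ are necessary. The finite case follows from a stronger fact, proved with the Ax–Schanuel theorem: the curves of non-uniform distributions that are not rearrangements of one another are algebraically independent. Re-optimizing at each $\gamma$ is essential, since the focal-loss of the true posterior, even if known for all $\gamma$, does not determine the Bayes error.

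## 1 Introduction

The smallest expected loss attainable in a prediction problem is a measure of its difficulty. For the log-loss this number is the conditional entropy, and very different problems can share it. The *focal-loss* of Lin et al. (2017),
$$
\mathsf L_\gamma(q)=(1-q)^\gamma\log\frac1q,\qquad q\in(0,1],
$$
has a focus parameter $\gamma\ge0$, so it attaches a whole curve to each problem. Shah, Cardone and Dytso (2026) named its expectation $H_\gamma(P,Q)=\sum_xP(x)\mathsf L_\gamma(Q(x))$ the *focal-entropy*, and studied how the minimizer $P^\star_\gamma$ over $Q$ moves with $\gamma$. We consider the inverse problem for the minimum value.

**Definition 1 (Minimum Focal-Entropy).** For a probability mass function $P$, let $H^\star_\gamma(P)=\min_QH_\gamma(P,Q)$. For a label $X$ and a feature $Z$, let
$$
H^\star_\gamma(X|Z)=\min_{Q_{X|Z}}\mathbb E\big[\mathsf L_\gamma(Q_{X|Z}(X|Z))\big]=\mathbb E\big[H^\star_\gamma(P_{X|Z}(\cdot|Z))\big].\tag{1}
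$$

Since $H^\star_\gamma(P)$ ignores the names of the classes, (1) depends on $(X,Z)$ only through the following object.

**Definition 2 (Posterior Profile).** The *profile* of $(X,Z)$ is the law of the random vector that lists the non-zero entries of $P_{X|Z}(\cdot|Z)$ in decreasing order.

The profile fixes the Bayes risk of every loss that treats the classes symmetrically, including the Bayes error. Our question is:

> *Does the curve $\gamma\mapsto H^\star_\gamma(X|Z)$ determine the profile?*

There are reasons to doubt it. The curve has a single parameter, whatever the number of classes. It averages over the features, and it has no known closed form. Moreover, the answer is negative for the simpler curve obtained by substituting $Q_{X|Z}=P_{X|Z}$ in (1). We show that the answer is nevertheless positive for all finite problems and all binary problems.

### 1.1 Notation

Two distributions are *equivalent* if their non-zero masses agree up to order. For $P$ with non-zero masses $p_1,\dots,p_N$, the geometric mean is $\mathsf{GM}(P)=(p_1\cdots p_N)^{1/N}$. We set $c_N=1-1/N$ and use natural logarithms.

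The ring of functions that are real-analytic on a neighborhood of $[0,\infty)$ is denoted by $\mathcal A$. It is an integral domain, and all fields of functions of $\gamma$ below lie in its fraction field. We write $\operatorname{td}$ for the transcendence degree over $\mathbb R$.

### 1.2 Literature Review

The closest results concern the minimizer. Charoenphakdee et al. (2021) showed that $P$ can be recovered from the full vector $P^\star_\gamma$ at one value of $\gamma$. Komisarenko and Kull (2024) used the same map to factor the focal-loss through a proper loss. Shah et al. (2026) extended the description of $P^\star_\gamma$ to countable alphabets and proved that, on finite supports, it tends to the uniform distribution at rate $O(1/\gamma)$. Recovery by inverting the minimizer requires all class scores at every feature value. Here we observe one scalar for each $\gamma$, averaged over both classes and features. To our knowledge, this problem has not been studied.

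Describing a problem through its Bayes risks goes back to Blackwell (1953) and DeGroot (1962). The classical complete invariant for $N$ hypotheses is the Hellinger transform, which has $N-1$ parameters (Torgersen, 1991). The conditional entropy alone only confines the Bayes error to an interval (Feder and Merhav, 1994). The Arimoto–Rényi conditional entropies do determine the Bayes error, because it appears at order infinity (Sason and Verdú, 2018). The focal family has no such endpoint (Remark 1).

Our main external tool is the theorem of Ax (1971). Comparing transcendence degree with linear dimension is the standard way to apply it; see Kirby (2009). The dimension count that reduces the curve to finitely many values follows Sontag (2002).

### 1.3 Paper Outline and Contributions

Section 2 gives a convergent expansion of $H^\star_\gamma(P)$ at $\gamma=\infty$ (Proposition 2). This yields an explicit reconstruction of a single distribution (Corollary 1).

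Section 3 shows that the curves of different distributions cannot cancel. Theorem 1 establishes algebraic independence for non-uniform distributions. Theorem 2 deduces linear independence with the uniform distributions included.

Section 4 answers the question above for finite problems (Theorem 3) and binary problems (Theorem 4). Proposition 3 bounds the number of focus parameters needed. Corollary 2 shows that the score of a single class, followed as $\gamma$ varies, determines the entire distribution.

Section 5 gives an example, and Section 6 concludes. The longer proofs are in the appendix.

## 2 Minimum Focal-Entropy: Analytical Properties

Let $P$ have finite support of size $N\ge2$. We use two results of Shah et al. (2026, Proposition 1 and Theorem 1). First, $\mathsf L'_\gamma<0<\mathsf L''_\gamma$ on $(0,1)$, where
$$
-\mathsf L_\gamma'(q)=(1-q)^{\gamma-1}\Big(\frac{1-q}{q}+\gamma\log\frac1q\Big).
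$$
Second, the minimizer is unique. It is the distribution with the same support as $P$ that satisfies, for some $\alpha^\star_\gamma>0$,
$$
-P(x)\,\mathsf L'_\gamma\big(P^\star_\gamma(x)\big)=\alpha^\star_\gamma\quad\text{on the support of }P.\tag{2}
$$
In particular, equal masses receive equal scores, larger masses receive larger scores, and $P^\star_0=P$.

**Proposition 1.** *On distributions with a fixed finite support, $P^\star_\gamma$, $\alpha^\star_\gamma$ and $H^\star_\gamma(P)$ are jointly real-analytic in $(\gamma,P)$ at every $\gamma\ge0$.*

*Proof.* Write $q_x=P^\star_\gamma(x)$. Linearizing (2) and the normalization in $(q,\alpha)$ gives $P(x)\mathsf L_\gamma''(q_x)\,dq_x=-d\alpha$ and $\sum_xdq_x=0$. Since $\mathsf L''_\gamma>0$, the only solution is zero. The analytic implicit function theorem gives a local analytic solution, which is the minimizer when $\gamma\ge0$. ∎

Let $y_i=\log(p_i/\mathsf{GM}(P))$, so that $\sum_iy_i=0$. Let $\kappa_n$ be the $n$-th cumulant of a uniformly chosen entry of $y=(y_1,\dots,y_N)$. The next result (proof in Appendix A) describes the curve near $\gamma=\infty$.

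**Proposition 2.** *For each $N\ge2$ there is a function $\Psi_N(\epsilon,\eta)$, analytic on a neighborhood $\mathcal U$ of the origin of $\mathbb R\times\mathbb R^N$ and symmetric in $\eta$, such that the following hold for every $P$ with support size $N$.*

1. *$\Psi_N(\epsilon,0)=0$ and $\Psi_N(0,\eta)=-\log\big(\frac1N\sum_ie^{-\eta_i}\big)$.*
2. *If $\gamma>0$ and $(1/\gamma,y/\gamma)\in\mathcal U$, then*
$$
H^\star_\gamma(P)=(N\log N)\,\mathsf{GM}(P)\,c_N^\gamma\,\exp\big(\gamma\,\Psi_N(1/\gamma,y/\gamma)\big).\tag{3}
$$
3. *For large $\gamma$, the exponent in (3) is a convergent series $\sum_{n\ge1}C_n\gamma^{-n}$, with*
$$
C_1=-\frac{\kappa_2}{2},\qquad C_n=\frac{(-1)^n\kappa_{n+1}}{(n+1)!}+R_{N,n}(\kappa_2,\dots,\kappa_n).\tag{4}
$$
*The polynomials $R_{N,n}$ do not depend on $P$.*
4. *As a function of $1/\gamma$, $P^\star_\gamma$ extends analytically to $1/\gamma=0$, where it is uniform. Moreover,*
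$$
\alpha^\star_\gamma=-\mathsf L'_\gamma(1/N)\,\mathsf{GM}(P)\,\big(1+O(1/\gamma)\big).
$$

**Remark 1.** Shah et al. (2026, Proposition 10) approximate $\alpha^\star_\gamma$ using the harmonic mean of $P$, with error $O(\gamma c_N^\gamma)$. That error has the same order as the main term, so it leaves the leading constant open. Property 4 identifies the constant as the geometric mean. For two classes, the curve $2^\gamma H^\star_\gamma(P)/\log2$ thus runs from the binary entropy in bits to the Bhattacharyya quantity $2\sqrt{p(1-p)}$. Neither end is the error probability.

**Corollary 1.** *Among all distributions on countable alphabets, a finitely supported $P$ is determined up to equivalence by $\gamma\mapsto H^\star_\gamma(P)$.*

*Proof.* Point masses are the only distributions with a zero curve. For $2\le N<\infty$, (3) gives $H^\star_\gamma(P)^{1/\gamma}\to c_N$.

Since $\mathsf L_\gamma$ is decreasing, $H^\star_\gamma(P)\ge P(S)H^\star_\gamma(P(\cdot|S))$ for every finite subset $S$ of the support. An infinite support therefore gives $\liminf H^\star_\gamma(P)^{1/\gamma}\ge1$. So the curve determines $N$.

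By (4), the coefficients $C_1,\dots,C_{N-1}$ give $\kappa_2,\dots,\kappa_N$ in turn, and hence the first $N$ power sums of $y$. Newton's identities give $y$ up to order, and $p_i=e^{y_i}/\sum_le^{y_l}$. ∎

This reconstruction does not extend to (1). After averaging over $Z$, each order of the expansion supplies only one moment of the profile, while for $N\ge3$ the number of symmetric moments grows with the degree.

## 3 Minimum Focal-Entropy: Independence Properties

### 3.1 Algebraic Independence

Let $P_1,\dots,P_m$ be non-uniform and pairwise inequivalent, with finite supports of sizes $N_1,\dots,N_m$. Index the *distinct* non-zero masses of $P_j$ by a set $I_j$, so that $|I_j|\ge2$. Let $I$ be the disjoint union of the $I_j$.

For $i\in I_j$, let $p_i$ be the mass, $n_i$ its multiplicity, and $q_i(\gamma)$ its score under the minimizer for $P_j$. Write $H_j(\gamma)=H^\star_\gamma(P_j)$, and let $\alpha_j(\gamma)$ be the constant in (2). We use the following elements of $\mathcal A$:
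$$
u_i=1-q_i,\quad a_i=\log\frac1{q_i},\quad b_i=\log u_i,\quad \omega_i=\frac{u_i}{q_i},\quad f_i=\omega_i+\gamma a_i>0.
$$
The optimality and normalization conditions become
$$
\alpha_j=p_i\,u_i^{\gamma-1}f_i\quad(i\in I_j),\tag{5}
$$
$$
\sum_{i\in I_j}n_iu_i=N_j-1.\tag{6}
$$
Define the fields
$$
\mathbb F=\mathbb R(q_i:i\in I),\qquad \mathbb K=\mathbb F(\gamma,a_i,b_i:i\in I).
$$
By (5),
$$
H_j=\alpha_j\sum_{i\in I_j}\frac{n_iu_ia_i}{f_i},\qquad \frac{dH_j}{d\gamma}=\alpha_j\sum_{i\in I_j}\frac{n_iu_ia_ib_i}{f_i}.\tag{7}
$$
In the derivative, the terms containing $q_i'$ add up to $-\alpha_j\sum_in_iq_i'=0$. Thus both $H_j$ and its derivative lie in $\alpha_j\mathbb K$.

The next theorem (proof in Appendix B) is the main step of the paper. It requires no genericity assumption on the $P_j$.

**Theorem 1.** *For $P_1,\dots,P_m$ as above:*

1. *If any one index is removed from each $I_j$, the remaining functions $q_i$ are algebraically independent over $\mathbb R$.*
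2. *The functions $\alpha_1,\dots,\alpha_m$ are algebraically independent over $\mathbb K$, and so are $H_1,\dots,H_m$.*

### 3.2 Linear Independence

Uniform distributions must be left out of Theorem 1. Their curves are $c_N^\gamma\log N$, and $c_2=c_3c_4$ gives an algebraic relation. They cause no linear relations, however.

**Theorem 2.** *Consider finitely many pairwise inequivalent distributions with finite supports, none a point mass. Every non-trivial real linear combination of their curves $\gamma\mapsto H^\star_\gamma(P)$ has only finitely many zeros in $[0,\infty)$.*

*Proof.* Discard the terms with coefficient zero and group the rest by support size. By Proposition 2, for large $\gamma$ the combination equals $\sum_Nc_N^\gamma g_N(1/\gamma)$, with each $g_N$ analytic at $0$.

Let $N$ be the largest size present. If $g_N\not\equiv0$, its term dominates, so there are no large zeros. Proposition 1 then gives the claim.

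Suppose instead that $g_N\equiv0$. By analytic continuation,
$$
\sum_{j=1}^mw_jH_j(\gamma)=w_0c_N^\gamma\qquad(\gamma\ge0),
$$
where $P_1,\dots,P_m$ are the non-uniform distributions of size $N$ that occur and $w_1,\dots,w_m\ne0$. Here $m\ge1$, since the uniform curve alone does not vanish.

Apply $\mathcal D=\frac{d}{d\gamma}-\log c_N$ to obtain $\sum_jw_j\mathcal DH_j=0$. By (7), $\mathcal DH_j\in\alpha_j\mathbb K$, so Theorem 1 forces $\mathcal DH_1=0$. Thus $c_N^{-\gamma}H_1$ is constant. By (4), this means $\kappa_2=0$, so $P_1$ is uniform, a contradiction. ∎

## 4 Identifiability of the Profile

### 4.1 Finite Feature Alphabets

**Theorem 3.** *Let $(X,Z)$ and $(X',Z')$ each take finitely many values, on possibly different alphabets. If*
$$
H^\star_\gamma(X|Z)=H^\star_\gamma(X'|Z')\tag{8}
$$
*for infinitely many $\gamma\ge0$, then the two problems have the same profile. In particular, they have the same Bayes error and the same optimal top-$k$ error for every $k$.*

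*Proof.* Let $\mu$ and $\mu'$ be the profiles. The difference of the two sides of (8) is $\sum_P(\mu(P)-\mu'(P))H^\star_\gamma(P)$. By Theorem 2, $\mu(P)=\mu'(P)$ for every sorted vector $P$ other than the point mass. Both profiles have total mass one, so they agree there as well. ∎

### 4.2 Two Classes

For binary labels, the restriction on the features can be dropped (proof in Appendix C.1).

**Theorem 4.** *Let $X$ and $X'$ be binary, and let $Z$ and $Z'$ take values in arbitrary measurable spaces. If (8) holds for infinitely many $\gamma\ge0$, then the two problems have the same profile.*

**Remark 2.** No finite set of focus parameters suffices in Theorem 4. Given $n$ parameters, choose $n+2$ inequivalent binary posteriors. Some non-zero signed measure on them annihilates the constant function and the $n$ functions $P\mapsto H^\star_\gamma(P)$. Its normalized positive and negative parts are different profiles with the same $n$ values.

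### 4.3 The Number of Focus Parameters

Fix $N\ge2$ and $M\ge1$, and consider all problems with $N$ classes and $M$ feature values. Call a set $\Gamma\subset[0,\infty)$ *identifying* if any two such problems that satisfy (8) on $\Gamma$ have the same profile. The next proposition (proof in Appendix C.2) finds the smallest size of such a set to within a factor of about two.

**Proposition 3.**

1. *There is $n_0(M,N)<\infty$ such that every set of $n_0(M,N)$ focus parameters is identifying.*
2. *Lebesgue-almost every choice of $2MN-1$ focus parameters is identifying.*
3. *No set of fewer than $MN-1$ focus parameters is identifying.*

### 4.4 Observing Scores Instead of Losses

Theorem 1 also applies when the observed scalar is a predicted probability.

**Corollary 2.**

1. *Let $P$ and $\tilde P$ have finite supports, with $P$ non-uniform and $P(x)>0$. If, for some $\tilde x$, $P^\star_\gamma(x)=\tilde P^\star_\gamma(\tilde x)$ for infinitely many $\gamma$, then $P$ and $\tilde P$ are equivalent.*
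2. *Consider problems with $N$ classes, finitely many feature values and posteriors of full support. The mean confidence $\mathbb E[\max_xP^\star_\gamma(x|Z)]$, known at infinitely many $\gamma$, determines the profile among these problems.*

*Proof.* By Propositions 1 and 2, all scores are analytic on $[0,\infty]$. Equality at infinitely many $\gamma$ therefore implies equality everywhere.

For the first claim, Theorem 1 shows that $P^\star_\gamma(x)$ is non-constant. Hence $\tilde P$ is non-uniform and $\tilde P(\tilde x)>0$. If the distributions were inequivalent, the two scores would be algebraically independent.

For the second claim, Theorem 1 shows that the constant $1$ and the top scores of inequivalent non-uniform distributions are linearly independent. This determines the weight of every non-uniform posterior. The remaining weight belongs to the uniform one. ∎

## 5 An Example

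Let $(U,V)$ have the joint distribution
$$
\frac1{36}\begin{bmatrix}5&5&2\\4&4&4\\3&3&6\end{bmatrix},
$$
where $U$ is the row and $V$ is the column. Both marginals are uniform. Predicting $V$ from $U$ has Bayes error $21/36$, while predicting $U$ from $V$ has Bayes error $20/36$.

In both problems the posterior entries are the same nine numbers, and each feature value has probability $1/3$. Every quantity of the form $\mathbb E[\sum_xg(P_{X|Z}(x|Z))]$ therefore takes the same value in the two problems. This covers the conditional Shannon entropy, the Brier risk, and $\mathbb E[H_\gamma(P_{X|Z},P_{X|Z})]$ for every $\gamma$. So evaluating the true posterior under all focal-losses cannot reveal the Bayes error.

In contrast, Theorem 3 shows that $H^\star_\gamma(V|U)\ne H^\star_\gamma(U|V)$ for all but finitely many $\gamma$. The extra information comes from the fact that the focal-loss is not proper. Through $\alpha^\star_\gamma$ in (2), the optimal score of a class depends on the other masses in the same posterior.

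## 6 Conclusion

For finite problems and for binary problems, the minimum focal-entropy curve determines the posterior profile, which is all that symmetry allows. These are statements about exact population values. We do not give stability bounds for noisy or estimated curves. Two cases also remain open: three or more classes with infinitely many feature values, and the comparison of two distributions that both have infinite support.

## Appendix A Proofs for Section 2

### A.1 Proof of Proposition 2

Here $i=1,\dots,N$ runs over all masses of $P$, with repetitions. As functions of $u_i=1-q_i$, put $a_i=-\log(1-u_i)$ and $\omega_i=u_i/(1-u_i)$. Set
$$
\epsilon=1/\gamma,\qquad \eta=\epsilon y,\qquad \nu=\epsilon\log\big(\epsilon\alpha^\star_\gamma/\mathsf{GM}(P)\big).
$$
Taking logarithms in (2) gives the system
$$
\eta_i+\log u_i+\epsilon\log\frac{a_i+\epsilon\omega_i}{u_i}=\nu,\qquad\sum_iu_i=N-1.\tag{9}
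$$

Regard $(\epsilon,\eta)$ as free variables. At the origin, (9) has the solution $u_i=c_N$, $\nu=\log c_N$. Its linearization in $(u,\nu)$ is $du_i/c_N=d\nu$ and $\sum_idu_i=0$, which has only the zero solution. Hence (9) has a locally unique analytic solution, which is equivariant under permutations of $\eta$. For $\epsilon=1/\gamma>0$ and $\eta=\epsilon y$, it satisfies (2) and so gives the minimizer.

Using (2) again,
$$
H^\star_\gamma(P)=\sum_ip_iu_i^\gamma a_i=\epsilon\alpha^\star_\gamma S=\mathsf{GM}(P)\,e^{\nu/\epsilon}S,\qquad S=\sum_i\frac{u_ia_i}{a_i+\epsilon\omega_i}.\tag{10}
$$
The function $S$ is analytic and equals $N-1$ at the origin. Property 2 therefore holds with
$$
\Psi_N=\nu-\log c_N+\epsilon\log\frac{S}{N\log N}.
$$

At $\eta=0$ we have $u_i=c_N$ and $a_i=\log N$, and substitution gives $\Psi_N=0$. At $\epsilon=0$ we have $u_i=e^{\nu-\eta_i}$, so $e^\nu\sum_ie^{-\eta_i}=N-1$. This proves Property 1.

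Next, expand $\Psi_N=\sum_{k,l\ge0}\epsilon^l\Psi_{k,l}(\eta)$, where $\Psi_{k,l}$ is a symmetric homogeneous polynomial of degree $k$. The terms with $k=0$ vanish by Property 1. Those with $k=1$ are multiples of $\sum_i\eta_i$ and vanish at $y$. Hence
$$
C_n=\sum_{k=2}^{n+1}\Psi_{k,n+1-k}(y).
$$
Property 1 gives $\Psi_{n+1,0}(y)=(-1)^n\kappa_{n+1}/(n+1)!$. Every other term is symmetric of degree at most $n$, so it is a polynomial in $\kappa_2,\dots,\kappa_n$. This proves Property 3.

Finally, $u_i(\epsilon,\epsilon y)$ is analytic at $\epsilon=0$ with value $c_N$. By (3) and (10),
$$
\alpha^\star_\gamma=\frac{\gamma H^\star_\gamma(P)}{S}=\gamma c_N^{\gamma-1}(\log N)\,\mathsf{GM}(P)\big(1+O(1/\gamma)\big).
$$
Since $-\mathsf L'_\gamma(1/N)=c_N^{\gamma-1}(\gamma\log N+N-1)$, Property 4 follows. ∎

## Appendix B Proofs for Section 3

We use the following case of Ax (1971); see also Kirby (2009, Theorem 1.1). It is obtained by applying that theorem to the fraction field of $\mathcal A$ with the derivation $d/d\gamma$.

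**Ax's theorem.** *If $n\ge1$ and $g_1,\dots,g_n\in\mathcal A$ are linearly independent over $\mathbb Q$ modulo constants, then*
$$
\operatorname{td}\mathbb R(g_1,\dots,g_n,e^{g_1},\dots,e^{g_n})\ge n+1.
$$

We keep the notation of Section 3.1. Recall that for $i\in I_j$,
$$
q_i(0)=p_i,\qquad \lim_{\gamma\to\infty}q_i(\gamma)=1/N_j.\tag{11}
$$
Let $B=\operatorname{span}_{\mathbb Q}\{b_i:i\in I\}$ and $s=\dim_{\mathbb Q}B$. This dimension is not taken modulo constants.

**Lemma 1.** *If $\operatorname{td}\mathbb F\le s-m$, then $s=|I|$, $\operatorname{td}\mathbb F=|I|-m$, and $\alpha_1,\dots,\alpha_m$ are algebraically independent over $\mathbb K$.*

**Lemma 2.** *The inequality $\operatorname{td}\mathbb F\le s-m$ always holds.*

### B.1 Proof of Theorem 1

By (6), the $|I|-m$ functions left after removing one index from each $I_j$ generate $\mathbb F$. The two lemmas give $\operatorname{td}\mathbb F=|I|-m$, so these functions are algebraically independent. The lemmas also give the claim for the $\alpha_j$. By (7), $H_j/\alpha_j$ is a non-zero element of $\mathbb K$, which gives the claim for the $H_j$. ∎

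### B.2 Proof of Lemma 1

**Step 1: Ax's inequality is an equality.** Define
$$
A=\mathbb R+\operatorname{span}_{\mathbb Q}\{a_i,b_i:i\in I\},\qquad B_0=\{b\in B:\gamma b\in A\}.
$$
Let $r=\dim_{\mathbb Q}(A/\mathbb R)$ and $s_0=\dim_{\mathbb Q}B_0$. By (11), some $q_i$ is non-constant, so $r\ge1$.

Since $(A+\gamma B)/A\cong B/B_0$, the functions $a_i,b_i,\gamma b_i$ span a space of dimension $r+s-s_0$ modulo constants. By (5), these functions and their exponentials lie in $\mathbb K(\alpha_1,\dots,\alpha_m)$. Ax's theorem gives
$$
\operatorname{td}\mathbb K(\alpha_1,\dots,\alpha_m)\ge r+s-s_0+1.\tag{12}
$$

Let $1,\zeta_1,\dots,\zeta_v$ be a basis of the $\mathbb R(\gamma)$-linear span of $A$, so that $\mathbb K=\mathbb F(\gamma,\zeta_1,\dots,\zeta_v)$. We claim that $v\le r-s_0$.

To see this, let the column $\mathbf e$ represent a $\mathbb Q$-basis of $A/\mathbb R$, and let the column $\boldsymbol\beta$ be a basis of $B_0$. There are rational $s_0\times r$ matrices $M_1,M_2$ with $\gamma\boldsymbol\beta\equiv M_1\mathbf e$ and $\boldsymbol\beta\equiv M_2\mathbf e$ modulo constants. If $b\in B$ and $\gamma b$ is constant, evaluation at $\gamma=0$ shows that the constant is zero, so $b=0$. Hence $M_1$ has rank $s_0$, and so does $M_1-\gamma M_2$ over $\mathbb R(\gamma)$. The entries of $(M_1-\gamma M_2)\mathbf e$ lie in $\mathbb R(\gamma)$, which proves the claim.

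The hypothesis now gives
$$
\operatorname{td}\mathbb K(\alpha_1,\dots,\alpha_m)\le\operatorname{td}\mathbb F+1+v+m\le r+s-s_0+1.
$$
By (12), all these inequalities are equalities. Therefore:

- **(E1)** $\operatorname{td}\mathbb F=s-m$ and $v=r-s_0$.
- **(E2)** $\gamma,\zeta_1,\dots,\zeta_v$ are algebraically independent over $\mathbb F$.
- **(E3)** $\alpha_1,\dots,\alpha_m$ are algebraically independent over $\mathbb K$.

It remains to show that $s=|I|$. Call $k\in\mathbb Z^I$ *admissible* if $b=\sum_ik_ib_i$ lies in $B_0$. Every integer relation among the $b_i$ is admissible, so it suffices to prove that an admissible $k$ is zero.

**Step 2: A multiplicative identity.** Let $k$ be admissible. After replacing $k$ by a positive multiple, $\gamma b$ is a constant plus an integer combination of the $a_i$ and $b_i$. Thus $e^{\gamma b}\in\mathbb F$. Raising (5) to the power $k_i$ and multiplying over $i$ gives
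$$
\prod_j\alpha_j^{\sum_{i\in I_j}k_i}=e^{(\gamma-1)b}\prod_ip_i^{k_i}\prod_if_i^{k_i}.
$$
The right-hand side lies in $\mathbb K$. By (E3),
$$
\sum_{i\in I_j}k_i=0\quad\text{for every }j,\tag{13}
$$
and consequently
$$
\Pi:=\prod_if_i^{k_i}=e^{(1-\gamma)b}\prod_ip_i^{-k_i}\in\mathbb F.\tag{14}
$$

It follows that the functions $q_i$, $i\in I$, are pairwise distinct. Indeed, if $q_i=q_l$, then (13) applied to the relation $b_i-b_l=0$ puts $i$ and $l$ in the same $I_j$. Evaluation at $\gamma=0$ gives $p_i=p_l$, so $i=l$.

**Step 3: If $k_i\ne0$, then $a_i\in\mathbb R(\gamma)$.** By (E2), $\mathbb F(\gamma)[\zeta_1,\dots,\zeta_v]$ is a polynomial ring. In this ring, $f_i=\omega_i+\gamma a_i$ has degree one if $a_i\notin\mathbb R(\gamma)$, and it is a unit otherwise. We show that the factors of degree one are pairwise non-proportional.

Suppose that $f_i=\lambda f_l$ for two such factors, with $\lambda\in\mathbb F(\gamma)$. Comparing the coefficients of the $\zeta$'s shows that $\lambda$ and $\tau:=\gamma(a_i-\lambda a_l)$ both lie in $\mathbb R(\gamma)$. Moreover,
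$$
\omega_i=\lambda\omega_l-\tau.
$$
By (E2), we may differentiate this identity formally in $\gamma$, holding the elements of $\mathbb F$ fixed. This gives $\lambda'\omega_l=\tau'$.

The function $\omega_l$ is non-constant, because $a_l=\log(1+\omega_l)\notin\mathbb R(\gamma)$. Also $\mathbb F\cap\mathbb R(\gamma)=\mathbb R$ by (E2). Hence $\lambda'=\tau'=0$, so $\lambda$ and $\tau$ are real constants. Evaluation at $\gamma=0$ gives $\tau=0$.

Thus $\omega_i=\lambda\omega_l$ and $a_i=\lambda a_l$, with $\lambda>0$. Together these say $1+\lambda\omega_l=(1+\omega_l)^\lambda$. Since $\omega_l>0$, the strict Bernoulli inequality forces $\lambda=1$. Then $q_i=q_l$, and $i=l$ by Step 2.

By (14), $\Pi$ is a unit of the polynomial ring. Unique factorization now shows that $k_i=0$ for every factor of degree one.

**Step 4: $B_0=\{0\}$.** By Step 3 and (13),
$$
\Pi=\prod_{i:\,k_i\ne0}\Big(\frac{\omega_i}{\gamma}+a_i\Big)^{k_i}
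$$
is a rational function of the indeterminate $\gamma$ with coefficients in $\mathbb F$. By (11), each $a_i$ in this product has the value $\log N_j\ne0$ at $\gamma=\infty$, where $i\in I_j$. By (13), the rational function therefore has the value $1$ at infinity.

Since $\Pi\in\mathbb F$, we conclude that $\Pi=1$. Then (14) shows that $(1-\gamma)b$ is constant. Evaluation at $\gamma=1$ shows that the constant is zero, so $b=0$. Every element of $B_0$ is a rational multiple of such a $b$, so $B_0=\{0\}$.

**Step 5: $k=0$.** We now have $s_0=0$, so $v=r$ by (E1). Hence $1$ and the entries of $\mathbf e$ are linearly independent over $\mathbb R(\gamma)$, which gives $A\cap\mathbb R(\gamma)=\mathbb R$.

By Step 3, $k_i\ne0$ now implies that $q_i$ is constant. By (11), this means $p_i=1/N_j$, which holds for at most one $i$ in each $I_j$. Then (13) gives $k=0$. ∎

### B.3 Proof of Lemma 2

We use induction on $m$, starting from the empty family, for which $\mathbb F=\mathbb R$ and $s=0$. Let $m\ge1$, and suppose for a contradiction that $\operatorname{td}\mathbb F\ge s-m+1$.

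Fix $j$. Put $\mathbb F_{-j}=\mathbb R(q_l:l\notin I_j)$ and $s_{-j}=|I|-|I_j|$. By the induction hypothesis and Lemma 1, the $b_l$ with $l\notin I_j$ are linearly independent over $\mathbb Q$, and
$$
\operatorname{td}\mathbb F_{-j}=s_{-j}-(m-1).\tag{15}
$$
Hence $\mathbb F$ has transcendence degree at least $s-s_{-j}$ over $\mathbb F_{-j}$.

**Step 1: The $b_l$ with $l\notin I_j$ form a basis of $B$.** Complete them to a basis using $\{b_i:i\in J\}$, where $J\subset I_j$ and $|J|=s-s_{-j}$. Every $u_i$ is a product of rational powers of the $u$'s indexed by this basis. So $\mathbb F$ is algebraic over $\mathbb F_{-j}(u_i:i\in J)$, and the $u_i$ with $i\in J$ must be algebraically independent over $\mathbb F_{-j}$.

Let $d$ be a common denominator of the exponents. The functions $u_i^{1/d}$, $i\in J$, are algebraically independent over $\mathbb R(u_l^{1/d}:l\notin I_j)$. The left-hand side of (6) is a sum of Laurent monomials in them, whose coefficients are positive functions in that field.

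If $i_0\in J$, the monomial $u_{i_0}$ occurs in this sum and cannot cancel. This is impossible, because the right-hand side of (6) is constant. Hence $J=\emptyset$.

For $m=1$ this says $B=\{0\}$, which is false because $b_i<0$. From now on, let $m\ge2$. For $i\in I_j$, write
$$
b_i=\sum_{l\notin I_j}\theta_{il}b_l,\qquad\theta_{il}\in\mathbb Q.
$$

**Step 2: All $\theta_{il}$ are non-negative.** Define the open simplices and their product
$$
\Delta_h=\Big\{\xi\in(0,\infty)^{I_h}:\sum_{l\in I_h}n_l\xi_l=N_h-1\Big\},\qquad\Delta=\prod_{h\ne j}\Delta_h.
$$
The curve $\gamma\mapsto(u_l(\gamma))_{l\notin I_j}$ lies in $\Delta$. By (15), $\operatorname{td}\mathbb F_{-j}=\dim\Delta$. Hence a polynomial that vanishes on this curve vanishes on all of $\Delta$.

By (6), the function
$$
G_j(\xi)=\sum_{i\in I_j}n_i\prod_{l\notin I_j}\xi_l^{\theta_{il}}-(N_j-1)
$$
vanishes on the curve. It is analytic on the connected set $\Delta$, and it is algebraic over the rational functions on $\Delta$. If $G_j\not\equiv0$, it satisfies an identity $\varphi_0+\varphi_1G_j+\dots+\varphi_nG_j^n=0$ with polynomial coefficients and $\varphi_0\not\equiv0$ on $\Delta$. But $\varphi_0$ would then vanish on the curve. Therefore
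$$
G_j\equiv0\quad\text{on }\Delta.\tag{16}
$$

In particular, each monomial $\prod_l\xi_l^{\theta_{il}}$ is bounded on $\Delta$. Since every $|I_h|\ge2$, any one coordinate can tend to zero while all the others tend to positive limits. Hence $\theta_{il}\ge0$.

**Step 3: $P_1$ and $P_2$ are equivalent.** Apply Steps 1 and 2 with $j=1$ and with $j=2$. Both $\{b_l:l\notin I_1\}$ and $\{b_l:l\notin I_2\}$ are bases of $B$, and both transition matrices between them are non-negative.

A non-negative matrix with a non-negative inverse has exactly one non-zero entry in each row and each column. The elements indexed outside $I_1\cup I_2$ are matched to themselves. So there is a bijection $\sigma:I_1\to I_2$ such that $b_{\sigma(i)}$ is a positive multiple of $b_i$.

Letting $\gamma\to\infty$ shows that every multiplier equals $\theta=\log c_{N_2}/\log c_{N_1}$. For $j=2$, (16) now reads
$$
\sum_{i\in I_1}n_{\sigma(i)}\,\xi_i^{\theta}=N_2-1\qquad(\xi\in\Delta_1).
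$$
The left-hand side is strictly convex if $\theta>1$ and strictly concave if $\theta<1$. Hence $\theta=1$ and $N_1=N_2$.

Letting $\xi$ approach the vertices of $\Delta_1$ gives $n_{\sigma(i)}=n_i$. Evaluating $b_{\sigma(i)}=b_i$ at $\gamma=0$ gives $p_{\sigma(i)}=p_i$. So $P_1$ and $P_2$ are equivalent, a contradiction. ∎

## Appendix C Proofs for Section 4

### C.1 Proof of Theorem 4

Write a sorted binary distribution as $P_t=(e^t,e^{-t})/(2\cosh t)$, with $t\in[0,\infty]$. The value $t=\infty$ is the point mass. A profile is then the law of a random variable $T\in[0,\infty]$, and $H^\star_\gamma(X|Z)=\mathbb E[H^\star_\gamma(P_T)]$.

**Step 1: The averaged curve is analytic on $[0,\infty)$.** Fix $\gamma_0\ge0$. It suffices to extend all the functions $\gamma\mapsto H^\star_\gamma(P_t)$ holomorphically to one complex disc around $\gamma_0$, with a common bound. For $t$ in a compact interval, this follows from Proposition 1. For $t=\infty$, the function is zero.

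For large finite $t$, let $p=1/(1+e^{2t})$ be the smaller mass, and let $q=e^{-a}$ be its score. Then (2) is equivalent to
$$
(\gamma+1)a=2t+\log(\gamma+1)+\rho(\gamma,a),\tag{17}
$$
where
$$
\rho(\gamma,a)=\log\frac{(1-q)^{-1}-\gamma q^{-1}\log(1-q)}{(\gamma+1)(1-q)^{\gamma-1}(1-q+\gamma aq)}.
$$

Take complex $\gamma$ with $|\gamma-\gamma_0|\le1/2$, and put $a_0=(2t+\log(\gamma+1))/(\gamma+1)$. Since $\operatorname{Re}(\gamma+1)\ge1/2$, both $\operatorname{Re}a_0$ and $|a_0|$ lie between positive constant multiples of $t$ when $t$ is large. On the disc $|a-a_0|\le1$, both $q$ and $aq$ therefore tend to zero uniformly as $t\to\infty$. So for large $t$, $\rho$ is holomorphic there and $|\rho|<1/2\le|\gamma+1|$.

By Rouché's theorem, (17) has exactly one root in this disc, counted with multiplicity. The root is holomorphic in $\gamma$ and real for real $\gamma$. It gives the extension
$$
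H^\star_\gamma(P_t)=p(1-q)^\gamma a-(1-p)e^{-\gamma a}\log(1-q).
$$
The first term is $O(te^{-2t})$. By (17), the second is $O(|e^{-(\gamma+1)a}|)=O(e^{-2t})$. This is the required common bound.

**Step 2: An expansion that is uniform in $t$.** Put $\epsilon=1/\gamma$ and $h(\epsilon,t)=2^\gamma H^\star_\gamma(P_t)/\log2$. The map $P\mapsto H^\star_\gamma(P)$ is symmetric, and it is concave as a minimum of linear functions. Hence $h$ is non-increasing in $t$.

By Proposition 2, $\Psi_2(\epsilon,(z,-z))$ is even in $z$, vanishes at $z=0$, and equals $-\log\cosh z$ at $\epsilon=0$. It therefore has the form $z^2\psi(\epsilon,z^2)$, with $\psi$ analytic and $\psi(0,0)=-1/2$. So there is $\delta>0$ such that, whenever $\epsilon\le\delta$ and $\epsilon t^2\le\delta$,
$$
h(\epsilon,t)=\operatorname{sech}(t)\,\Phi(\epsilon,\epsilon t^2),\qquad\Phi(\epsilon,w)=\exp\big(w\,\psi(\epsilon,\epsilon w)\big).
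$$
We take $\delta$ small enough that $\Phi$ is analytic on a neighborhood of $[0,\delta]^2$.

The degree-$k$ part of the Taylor series of $\Phi$, evaluated at $(\epsilon,\epsilon t^2)$, equals $\epsilon^k\pi_k(t^2)$ for a polynomial $\pi_k$. Since $\Phi(0,w)=e^{-w/2}$, this polynomial has degree exactly $k$. We claim that, for every $n$,
$$
\sup_{t\in[0,\infty]}\Big|h(\epsilon,t)-\sum_{k<n}\epsilon^k\operatorname{sech}(t)\,\pi_k(t^2)\Big|=O(\epsilon^n),\tag{18}
$$
where all terms are read as zero at $t=\infty$.

Let $t_\epsilon=\sqrt{\delta/\epsilon}$. For $t\le t_\epsilon$, Taylor's theorem bounds the error by a constant times $\epsilon^n(1+t^2)^n\operatorname{sech}(t)$, which is $O(\epsilon^n)$. For $t>t_\epsilon$, monotonicity gives $0\le h(\epsilon,t)\le h(\epsilon,t_\epsilon)=O(e^{-t_\epsilon})$, and each term of the sum is $O(e^{-t_\epsilon/2})$. This proves (18).

**Step 3: A moment problem.** By hypothesis, the two curves agree on an infinite set. If this set is bounded, Step 1 shows that they agree everywhere. In either case, they agree along a sequence $\gamma\to\infty$.

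Take expectations in (18) and compare coefficients along this sequence. The numbers $\mathbb E[\operatorname{sech}(T)\pi_k(T^2)]$ are then the same for both problems. Since $\deg\pi_k=k$, so are the numbers $\mathbb E[\operatorname{sech}(T)T^{2k}]$, for all $k\ge0$.

These numbers determine the Taylor series at zero of
$$
z\mapsto\mathbb E\big[\operatorname{sech}(T)\cos(zT);\,T<\infty\big],
$$
which is holomorphic in the strip $|\operatorname{Im}z|<1$. Hence they determine this function on $\mathbb R$. By uniqueness of the cosine transform, they determine the measure $\operatorname{sech}(t)\,\mathbb P(T\in dt)$ on $[0,\infty)$. Dividing by $\operatorname{sech}(t)$ gives the law of $T$ there, and the remaining mass is at $\infty$. ∎

### C.2 Proof of Proposition 3

The structure $(\mathbb R,+,\cdot,<,\exp)$ is o-minimal (Wilkie, 1996). We use three consequences of cell decomposition (van den Dries, 1998, Chapters 3 and 4):

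- A definable family of finite sets has bounded cardinalities.
- The image of a definable set under a definable map has no larger dimension, and has the same dimension if the fibers are finite.
- A definable subset of $\mathbb R^n$ of dimension less than $n$ is Lebesgue-null.

Let $\Theta$ be the simplex of joint distributions, which has dimension $D=MN-1$. Let $R(\vartheta,\gamma)$ be the value of (1) at $\vartheta\in\Theta$. As the minimum of a definable function over a definable set, $R$ is definable. The set $\mathcal W\subset\Theta^2$ of pairs with different profiles is also definable.

By Theorem 3, the set $\{\gamma\ge0:R(\vartheta,\gamma)=R(\vartheta',\gamma)\}$ is finite for each $(\vartheta,\vartheta')\in\mathcal W$. The sizes of these sets are therefore bounded, which proves the first claim.

Next, consider the tuples $(\vartheta,\vartheta',\gamma_1,\dots,\gamma_n)$ such that $(\vartheta,\vartheta')\in\mathcal W$ and $R(\vartheta,\gamma_l)=R(\vartheta',\gamma_l)$ for all $l$. This set has finite fibers over $\mathcal W$, so its dimension is at most $2D$. Its projection onto $(\gamma_1,\dots,\gamma_n)$ is the set of non-identifying choices. For $n=2D+1=2MN-1$, this projection is null, which proves the second claim.

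Finally, choose $\vartheta$ with positive entries such that all $MN$ posterior entries are distinct. On a small neighborhood of $\vartheta$, different joint distributions have different profiles. An identifying set of size $n$ therefore gives a continuous injection from an open subset of $\mathbb R^D$ into $\mathbb R^n$. Invariance of domain forces $n\ge D$. ∎

## References

Ax, J. (1971). On Schanuel's conjectures. *Annals of Mathematics*, 93:252–268.

Blackwell, D. (1953). Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24:265–272.

Charoenphakdee, N., Vongkulbhisal, J., Chairatanakul, N., and Sugiyama, M. (2021). On focal loss for class-posterior probability estimation: A theoretical perspective. *CVPR*. arXiv:2011.09172.

DeGroot, M. H. (1962). Uncertainty, information, and sequential experiments. *Annals of Mathematical Statistics*, 33:404–419.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

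Feder, M. and Merhav, N. (1994). Relations between entropy and error probability. *IEEE Transactions on Information Theory*, 40:259–266.

Kirby, J. (2009). The theory of the exponential differential equations of semiabelian varieties. *Selecta Mathematica*, 15. arXiv:0708.1352.

Komisarenko, V. and Kull, M. (2024). Improving calibration by relating focal loss, temperature scaling, and properness. *ECAI*. arXiv:2408.11598.

Lin, T.-Y., Goyal, P., Girshick, R., He, K., and Dollár, P. (2017). Focal loss for dense object detection. *ICCV*.

Sason, I. and Verdú, S. (2018). Arimoto–Rényi conditional entropy and Bayesian $M$-ary hypothesis testing. *IEEE Transactions on Information Theory*, 64:4–25.

Shah, J., Cardone, M., and Dytso, A. (2026). Functional properties of the focal-entropy. *AISTATS*. arXiv:2603.02533.

Sontag, E. D. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science*, 12. arXiv:math/0111135.

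Torgersen, E. (1991). *Comparison of Statistical Experiments*. Cambridge University Press.

Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society*, 9:1051–1094.
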